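# A Short Proof of the Regret Bounds of CUCB-Avg for Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator in residential demand response (DR) has to track a load target without knowing how likely its users are to respond. Li, Hu and Li (2020) model this task as a combinatorial multi-armed bandit (CMAB) problem and prove that their algorithm, CUCB-Avg, has $O(\log T)$ regret for a fixed target. We give a short, self-contained proof of this theorem. Its core is an exchange argument: any subset of users can be turned into the selected one by additions, deletions and swaps, whose costs are controlled by the confidence radii of the selected users. Ties, zero probabilities and unreachable targets need no separate treatment. The same argument proves that the offline algorithm is optimal, and gives the $O(\sqrt{T\log T})$ bound for time-varying targets with all distribution-dependent terms removed.

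## 1 Introduction

Residential DR programs balance the power grid by asking households to adjust their consumption. A household may ignore the request, and its response probability has to be learned while the program runs. Too much adjustment is harmful, as is too little, so a natural cost is the squared distance between the total response and a target.

Li, Hu and Li (2020), cited below as [LHL], propose CUCB-Avg for this problem. The algorithm orders the users by upper confidence bounds and uses sample averages to decide how many to call. The main result of [LHL] is a logarithmic regret bound for a fixed target.

The probabilistic part of that proof is standard. Most of the effort goes into showing that accurate estimates lead to an optimal selection. The offline problem is first solved by a long algebraic comparison of two subsets (their Appendix A). The selected subset is then located among the optimal ones, first for nondegenerate instances (Appendix B) and then through three scenarios in general (Appendix C). Time-varying targets require a further case analysis (Appendix D).

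### 1.1 Our Contributions

We replace these four appendices by two short statements.

- A subset that satisfies three linear inequalities up to an error $\rho$ has expected cost within $2n\rho$ of the optimum, where $n$ is the number of users (Theorem 1).
- When the confidence intervals are valid, the selection of CUCB-Avg satisfies these inequalities, with $\rho$ equal to the sum of its confidence radii (Lemma 1).

Neither statement requires a description of the optimal subsets. The three results of [LHL] then come from three ways of using $\rho$. Taking $\rho=0$ gives offline optimality (Corollary 1). Waiting until $\rho$ is small gives the main theorem, exactly as stated in [LHL] (Theorem 2). Summing $\rho$ over time gives a stronger form of the time-varying bound (Theorem 3).

The main theorem asserts the existence of a constant $\epsilon_0$, for which [LHL] also give two explicit expressions. We recover both in Proposition 1, which the theorems do not need. The only external tool we use is Hoeffding's inequality.

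### 1.2 Related Work

*Learning-based demand response.* The model, the algorithms and the logarithmic bound are due to [LHL] and its conference version (Li, Hu and Li 2018). We know of no other analysis of CUCB-Avg. The increment formula (2) below appears in Appendix A of [LHL], where it gives necessary conditions for optimality. What we add is that the same formula yields a sufficient condition, and that this condition is stable under errors.

*Combinatorial multi-armed bandits.* Our counting of time steps is the usual one for upper confidence bound methods (Auer et al. 2002, Chen et al. 2016) and is also used in [LHL]. Bounding the regret by a sum of confidence radii is standard as well; see e.g. Wang and Chen (2017). The CMAB analyses of Chen et al. and of Wang and Chen assume that the objective is monotone in the parameters, which fails here. Semi-bandit learning beyond monotonicity is studied more generally by Harada et al. (2026).

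*Exchange arguments.* Comparing a greedy solution with an optimal one by exchanging elements is classical for matroids (Edmonds 1971), and Kveton et al. (2014) use the idea in a regret analysis. The three moves we use are those in the single improvement property of Gul and Stacchetti (1999). We borrow these ideas but use no theorem from these papers.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $x(A)=\sum_{i\in A}x_i$ for $x\in\mathbb R^n$ and $A\subseteq[n]$. The sets $A\cup\{i\}$ and $A\setminus\{i\}$ are abbreviated to $A+i$ and $A-i$. The symmetric difference of $A$ and $S$ is $A\triangle S$.

## 2 Problem Formulation

There are $n$ users, also called arms, and $T$ time steps. The response of arm $i$ at time $t$ is $X_{t,i}\sim\mathrm{Bern}(p_i)$. All responses are independent, and the profile $p\in[0,1]^n$ is unknown. At time $t$ the aggregator receives a target $D_t>0$, selects $S_t\subseteq[n]$, observes $X_{t,i}$ for $i\in S_t$, and pays $(\sum_{i\in S_t}X_{t,i}-D_t)^2$.

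The expected cost of a fixed subset $S$ is

$$f_t(S)=\big(p(S)-D_t\big)^2+\sum_{i\in S}p_i(1-p_i),$$

and its excess cost is $g_t(S)=f_t(S)-\min_{A\subseteq[n]}f_t(A)$. The regret is the expected total cost of the aggregator minus $\sum_t\min_Af_t(A)$. Since $S_t$ is independent of the responses at time $t$,

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T g_t(S_t).\tag{1}$$

The total response lies in $[0,n]$, so $0\le g_t(S)\le\max(D_t^2,(n-D_t)^2)$.

In Sections 3 and 4 the target is a constant $D$. There we drop the subscript of $f_t$ and $g_t$, and set

$$c=D-1/2.$$

## 3 The Algorithms

### 3.1 Offline Optimization

When $p$ is known, the offline algorithm of [LHL] lists the arms by non-increasing $p_i$. It returns the shortest initial segment $S$ with $p(S)>c$, or $[n]$ if there is none. Its output is denoted by $\phi(p,D)$. We need only three properties of this output, and we allow an error in each.

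**Definition 1.** Let $\rho\ge0$. A subset $S\subseteq[n]$ is *$\rho$-balanced* if

- (B1) $p(S-i)\le c+\rho$ for all $i\in S$;
- (B2) $p(S)\ge c-\rho$, or $S=[n]$;
- (B3) $p_j\le p_i+2\rho$ for all $i\in S$ and $j\notin S$.

**Theorem 1.** *If $S$ is $\rho$-balanced, then $g(S)\le2n\rho$.*

*Proof.* Expanding the square shows that

$$f(A+i)-f(A)=2p_i\big(p(A)-c\big)\qquad\text{for } i\notin A.\tag{2}$$

We prove that $f(S)\le f(A)+2\rho\,|A\triangle S|$ for every $A\subseteq[n]$, which implies the theorem. By induction on $|A\triangle S|$, it suffices to move any $A\ne S$ closer to $S$ while raising $f$ by at most $2\rho$ per corrected arm.

*Add.* If there is $i\in S\setminus A$ and $p(A)\le c+\rho$, add $i$. By (2), this raises $f$ by at most $2\rho$.

*Delete.* If there is $j\in A\setminus S$ with $p(A-j)\ge c-\rho$, delete $j$. By (2), this raises $f$ by at most $2\rho$.

*Swap.* By (B1) we can add whenever $A\subsetneq S$, and by (B2) we can delete whenever $A\supsetneq S$. So if neither move is available, there exist both $i\in S\setminus A$ and $j\in A\setminus S$, and $p(A-j)<c<p(A)$. In particular, $0<c-p(A-j)<p_j\le1$. Replace $j$ by $i$. By (2) and (B3),

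$$f(A-j+i)-f(A)=2(p_j-p_i)\big(c-p(A-j)\big)\le4\rho,$$

and two arms have been corrected. ∎

**Corollary 1** (Theorem 1 of [LHL]). *The subset $\phi(p,D)$ minimizes $f$.*

*Proof.* It is $0$-balanced. Conditions (B2) and (B3) hold by construction. For (B1), note that its last arm has the smallest probability among its arms, and deleting that arm leaves a sum of at most $c$. ∎

### 3.2 The Online Algorithm: CUCB-Avg

Let $T_i(t)$ count the selections of arm $i$ in steps $1,\dots,t$, and let $\bar p_i(t)$ be the average of the responses observed at those selections.

> **Algorithm 1** (CUCB-Avg [LHL], with parameter $\alpha$).
>
> During the first $t_0=\lceil n/\lceil 2D\rceil\rceil$ steps, select every arm at least once. At each step $t>t_0$:
>
> 1. For every arm $i$, compute
> $$r_i(t)=\sqrt{\frac{\alpha\log t}{2T_i(t-1)}},\qquad U_i(t)=\min\big(\bar p_i(t-1)+r_i(t),\,1\big).$$
> 2. List the arms by non-increasing $U_i(t)$, breaking ties arbitrarily.
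> 3. Let $S_t$ be the shortest initial segment of the list with $\sum_{i\in S_t}\bar p_i(t-1)>c$. If there is none, let $S_t=[n]$.

In both algorithms the initial segment may be empty, which happens when $c<0$.

## 4 Regret Analysis

### 4.1 The Main Result

**Theorem 2** (Theorem 2 of [LHL]). *For every $p\in[0,1]^n$ and $D>0$ there is $\epsilon_0>0$, depending only on $p$ and $D$, with the following property. For all $\alpha>2$ and $T\ge1$, CUCB-Avg satisfies*

$$\mathrm{Regret}(T)\le M\left(\left\lceil\frac{n}{\lceil2D\rceil}\right\rceil+\frac{2n}{\alpha-2}\right)+\frac{\alpha Mn\log T}{2\epsilon_0^2},\tag{3}$$

*where $M=\max(D^2,(n-D)^2)$.*

Two remarks on the constant precede the proof.

**Choice of $\epsilon_0$.** Let $\Gamma$ be the smallest positive value of $g$, with $\Gamma=1$ if every subset is optimal. The proof below uses

$$\epsilon_0=\frac{\Gamma}{2n^2}.\tag{4}$$

**Comparison with the constants of [LHL].** The explicit constants of [LHL] can be larger than (4), so we show that they are also admissible. If $D<1/2$, the algorithm selects the optimal set $\phi(p,D)=\emptyset$ after initialization, and (3) holds for every $\epsilon_0>0$.

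Suppose $D\ge1/2$. Label the arms so that $p_1\ge\dots\ge p_n$, and put $s_k=p_1+\dots+p_k$. Let $l_1=|\phi(p,D)|\ge1$. Let $l_2$ be the largest $k<l_1$ with $s_k<c$, or $0$ if there is none.

**Proposition 1.** *For $D\ge1/2$, the bound (3) holds with any $\epsilon_0>0$ such that*

- *(a) $s_{l_2}+l_2\epsilon_0\le c$;*
- *(b) $s_{l_1}-l_1\epsilon_0\ge c$, or $l_1=n$;*
- *(c) $2\epsilon_0\le p_a-p_b$ whenever $a\le l_1$, $b\ge l_2+2$ and $p_a>p_b$.*

*The constants in Proposition 1 and Appendix C of [LHL] both meet these conditions.*

The proof is in Appendix A.

### 4.2 Proof of Theorem 2

**Proof outline:** For $t>t_0$, let

$$E_t=\big\{\,|\bar p_i(t-1)-p_i|\ge r_i(t)\text{ for some }i\in[n]\,\big\},\qquad\rho_t=\sum_{i\in S_t}r_i(t).$$

Outside $E_t$ the selection is $\rho_t$-balanced (Lemma 1), and $E_t$ is rare (Lemma 2). It then remains to count the steps at which a selected arm has a large radius.

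**Proof details:** We begin with the deterministic step.

**Lemma 1.** *If $t>t_0$ and $E_t$ does not occur, then $S_t$ is $\rho_t$-balanced. Hence $g(S_t)\le2n\rho_t$.*

*Proof.* Omit the time indices. Outside $E_t$, every arm satisfies

$$p_i\le U_i\le\bar p_i+r_i\le p_i+2r_i.\tag{5}$$

For (B1), let $i\in S$ and let $\ell$ be the last arm of $S$ in the list. Then $U_\ell\le U_i$ and $\bar p(S-\ell)\le c$, so

$$p(S-i)\le U(S-i)\le U(S-\ell)\le\bar p(S-\ell)+\rho\le c+\rho.$$

For (B2), if $S\ne[n]$ then $p(S)\ge\bar p(S)-\rho>c-\rho$.

For (B3), if $i\in S$ and $j\notin S$ then $p_j\le U_j\le U_i\le p_i+2\rho$.

The bound on $g(S_t)$ is now Theorem 1. ∎

Next we recall Hoeffding's inequality (Hoeffding 1963). The average of $s$ i.i.d. random variables with values in $[0,1]$ differs from their mean by $\epsilon>0$ or more with probability at most $2e^{-2s\epsilon^2}$.

**Lemma 2.** *For $\alpha>2$, we have $\sum_{t>t_0}\mathbb P(E_t)\le 2n/(\alpha-2)$.*

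*Proof.* We may generate the process by drawing an i.i.d. $\mathrm{Bern}(p_i)$ sequence for each arm in advance, and revealing its next term whenever the arm is selected. If $E_t$ occurs, then for some arm $i$ and some $1\le s<t$, the average of the first $s$ terms differs from $p_i$ by at least $\sqrt{\alpha\log t/(2s)}$. For each pair $(i,s)$ this has probability at most $2t^{-\alpha}$. Thus $\mathbb P(E_t)\le2nt^{1-\alpha}$. Finally, $t_0\ge1$ and

$$\sum_{t\ge2}t^{1-\alpha}\le\int_1^\infty x^{1-\alpha}\,dx=\frac1{\alpha-2}.\qquad ∎$$

Now take $\epsilon_0$ from (4) and set $N=\alpha\log T/(2\epsilon_0^2)$. Each step $t\le T$ is of at least one of the following kinds.

1. *$t\le t_0$.* There are at most $t_0$ such steps.
2. *$t>t_0$ and $E_t$ occurs.* By Lemma 2, the expected number of such steps is at most $2n/(\alpha-2)$.
3. *$t>t_0$ and some $i\in S_t$ has $T_i(t-1)\le N$.* After initialization each counter is at least $1$, and it increases whenever its arm is selected. So there are at most $nN$ such steps.
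4. *None of the above.* Then $r_i(t)<\epsilon_0$ for all $i\in S_t$. Lemma 1 gives $g(S_t)<2n^2\epsilon_0=\Gamma$, so $g(S_t)=0$.

Since $g\le M$, formula (1) gives $\mathrm{Regret}(T)\le M\big(t_0+\frac{2n}{\alpha-2}+nN\big)$, which is (3). ∎

## 5 Time-varying Target

Following [LHL], we now run Algorithm 1 with $c=D_t-1/2$ at step $t$, after an initialization that selects every arm within $t_0\le n$ steps.

**Theorem 3.** *Suppose $0<D_t\le\bar D$ for all $t$, and let $\bar M=\max(\bar D^2,n^2)$. For all $\alpha>2$ and $T\ge1$, CUCB-Avg satisfies*

$$\mathrm{Regret}(T)\le\bar Mn+\frac{2\bar Mn}{\alpha-2}+2n^2\sqrt{2\alpha T\log T}.$$

**Dependence on $p$.** The bound is uniform in $p$. By comparison, Theorem 4 of [LHL] gives

$$\bar Mn+\frac{2\bar Mn}{\alpha-2}+\frac{\alpha\bar Mn\log T}{2\epsilon_1^2}+2n^2\sqrt{2\alpha\log T}\sqrt{T+\frac{\alpha\log T}{2\epsilon_1^2}},$$

where $\epsilon_1>0$ is small if two distinct probabilities are close or a positive probability is near zero. Theorem 3 is this bound with both terms in $1/\epsilon_1^2$ deleted.

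### 5.1 Proof of Theorem 3

Lemma 1 concerns a single step, and Lemma 2 does not involve the target, so both still apply. Since $g_t\le\bar M$, the initialization and the events $E_t$ contribute at most $\bar Mn+2\bar Mn/(\alpha-2)$ to (1). Every other step contributes at most $2n\rho_t$. Grouping the radii by arm gives

$$\sum_{t=t_0+1}^T\rho_t\le n\sum_{s=1}^T\sqrt{\frac{\alpha\log T}{2s}}\le n\sqrt{2\alpha T\log T}.$$

Multiplying by $2n$ gives the last term of the bound. ∎

## 6 Conclusion

The guarantees for CUCB-Avg rest on one deterministic fact: a $\rho$-balanced subset is within $2n\rho$ of the optimum. This fact gives offline optimality, logarithmic regret for a fixed target, and a distribution-free bound for time-varying targets. We have not tried to optimize the dependence on $n$. It would be interesting to know whether a similar exchange argument applies to losses other than the squared deviation.

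## Appendix A. Proof of Proposition 1

In Section 4.2, the value of $\epsilon_0$ matters only for steps of the fourth kind. So assume that (5) holds and that $r_i<\epsilon_0$ for all $i\in S=S_t$. We must show that $S$ is optimal. Let $m=|S|$. By the definitions of $l_1$ and $l_2$,

$$s_k=c\qquad\text{for } l_2<k<l_1.\tag{6}$$

*Step 1: $l_2<m\le l_1$.* If $m\le l_2$, then $S\ne[n]$, and

$$c<\bar p(S)\le s_m+m\epsilon_0\le s_{l_2}+l_2\epsilon_0,$$

contrary to (a). If $m>l_1$, then $l_1<n$, and the set $B$ of the first $l_1$ arms in the list has $\bar p(B)\le c$. Hence

$$s_{l_1}\le U([l_1])\le U(B)<c+l_1\epsilon_0,$$

contrary to (b).

*Step 2: $S$ is optimal.* The sets $[m]\setminus S$ and $S\setminus[m]$ have equal size. For $a$ in the first and $b$ in the second, we have $a\le l_1$, $b\ge l_2+2$, and

$$p_b\le p_a\le U_a\le U_b<p_b+2\epsilon_0.$$

Condition (c) forces $p_a=p_b$, so $f(S)=f([m])$. By (2) and (6), $f([m])=f([l_1])$, which is the minimum by Corollary 1.

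*Step 3: the constants of [LHL].* Write $\delta_1=s_{l_1}-c$ and $\delta_2=c-s_{l_2}$.

Under the assumptions of their Proposition 1, $l_1=k$ and $l_2=k-1$ for some $k\ge1$. The constant is $\min\big(\delta_1/k,\ \delta_2/k,\ (p_k-p_{k+1})/2\big)$, the last term being absent if $k=n$. Conditions (a)–(c) are immediate.

The constant in their Appendix C is at most $\delta_2/l_2$ if $l_2\ge1$, and at most $\delta_1/l_1$ if $l_1<n$. This gives (a) and (b). It is also at most half the distance from $p_{l_1}$ to any different value in the profile. So (c) follows if $p_b\le p_{l_1}\le p_a$ for all $a\le l_1$ and $b\ge l_2+2$. These inequalities are clear from the ordering unless $b<l_1$, and in that case (6) gives $p_b=s_b-s_{b-1}=0$. ∎

## References

Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002), 'Finite-time analysis of the multiarmed bandit problem', *Machine Learning* 47, 235–256.

Chen, W., Wang, Y., Yuan, Y. and Wang, Q. (2016), 'Combinatorial multi-armed bandit and its extension to probabilistically triggered arms', *Journal of Machine Learning Research* 17. arXiv:1407.8339.

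Edmonds, J. (1971), 'Matroids and the greedy algorithm', *Mathematical Programming* 1, 127–136.

Gul, F. and Stacchetti, E. (1999), 'Walrasian equilibrium with gross substitutes', *Journal of Economic Theory* 87, 95–124.

Harada, T., Kawase, Y. and Sumita, H. (2026), 'Beyond monotonicity: Stochastic online optimization under semi-bandit feedback', arXiv:2611.02739.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* 58, 13–30.

Kveton, B., Wen, Z., Ashkan, A., Eydgahi, H. and Eriksson, B. (2014), 'Matroid bandits: Fast combinatorial optimization with learning', *Conference on Uncertainty in Artificial Intelligence*. arXiv:1403.5045.

Li, Y., Hu, Q. and Li, N. (2018), 'Learning and selecting the right customers for reliability: A multi-armed bandit approach', *IEEE Conference on Decision and Control*.

[LHL] Li, Y., Hu, Q. and Li, N. (2020), 'A reliability-aware multi-armed bandit approach to learn and select users in demand response', *Automatica* 119, 109015. arXiv:2003.09505. Theorem and appendix numbers refer to the arXiv version.

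Wang, Q. and Chen, W. (2017), 'Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications', *Advances in Neural Information Processing Systems* 30.
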